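# Regression with Grouped Random Effects: An Adjusted Likelihood with No Bad Local Maxima in Any Design

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider prediction in Gaussian regression with $J$ factors and $p$ coefficients, with no condition on how the factors are related. The noise variance $\sigma^2$ is known, and the effects of each factor are normal with an unknown variance of at most $B\sigma^2$. We multiply the likelihood of these variances by the $\nu/2$ power of their product, with $\nu$ of order $J\log(2pB)$. We show that, with high probability, every stationary point of the adjusted likelihood gives a predictor within squared distance $O\{\sigma^2J^2\log(2pB)\}$ of the Bayes rule that knows the variances. A predictor with this guarantee is computed by an expected polynomial number of ridge regressions. If the effects instead have fixed, bounded sizes and uniformly random orientations, it matches any given competitor, and also the oracle best subset of factors, with leading constant one and the same order of remainder. The remainder is negligible compared with $p\sigma^2$ when the average factor size is much larger than $J\log(2pB)$. The size of the adjustment is sharp up to logarithmic factors. If $\nu+1$ is below a constant multiple of $J/\log n$, there are designs with $n$ observations in which, with probability tending to one, a local maximum has loss at least $n^2\sigma^2$. This includes the ordinary likelihood.

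**Key words:** ANOVA, Empirical Bayes, Group LASSO, Local maxima, Variance components.

# 1 Introduction

Many regression problems involve a moderate number of factors, each represented by a large number of derived variables. Crossed classifications with many levels are one example, and additive models with rich bases are another. Following Yuan and Lin (2004), we write

$$Y=\mu+\epsilon,\qquad \mu=\sum_{j=1}^J X_j\beta_j,\qquad \epsilon\sim N_n(0,\sigma^2I),\tag{1.1}$$

where $X_j$ is an $n\times p_j$ matrix. Let $X=(X_1,\ldots,X_J)$ and $p=\sum_jp_j$. We scale each $X_j$ to be nonzero with operator norm at most one, which covers orthonormalized factors. Nothing else is assumed about the design. Factors may be nested or nearly collinear, and $p$ may exceed $n$. Until Corollary 6.1 we take $\sigma$ to be known and set $\sigma=1$. The loss of an estimate $\hat\mu$ is $\|\hat\mu-\mu\|^2$.

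Yuan and Lin studied the group LASSO of Bakin (1999), the group LARS and the group nonnegative garrote for this model. They derived closed forms and unbiased risk estimates for orthonormal $X$, and compared the methods in other designs by simulation. The question behind their comparison is which computable procedure predicts best in a general design.

Later answers are partial. Fast rates for the group LASSO require restricted eigenvalue conditions (Huang and Zhang, 2010; Lounici et al., 2011). Exponential weighting matches the best subset with no such condition (Leung and Barron, 2006), but it averages over $2^J$ models. Worst case subset selection is hard even to approximate (Foster, Karloff and Thaler, 2015). Chandrasekaran, Meka and Stavropoulos (2025) handle arbitrary designs in polynomial time when the support is random, with error bounds polynomially larger than the oracle's. Brown, Mukherjee and Weinstein (2018) prove asymptotic optimality within a class of shrinkage rules for the two-way layout, under a restriction on the imbalance.

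The classical approach treats each $\beta_j$ as a random effect and estimates its variance by maximum likelihood (Hartley and Rao, 1967). This likelihood can be multimodal (Gross, Drton and Petrović, 2012). Asymptotic theory supplies consistent roots under conditions on the design (Jiang, 1996), which leaves open the quality of the root that an algorithm finds. Zwiernik, Uhler and Richards (2017) establish concavity on a large region, but they need many independent replicates of the whole vector $Y$.

In this paper we show that a simple adjustment removes the difficulty for every design and a single observed $Y$. Given an upper bound $B$ on the variances, all stationary points of the adjusted likelihood are, with high probability, within $O\{J^2\log(2pB)\}$ of the Bayes rule. No identifiability or eigenvalue condition is needed. The guarantee extends to effects of fixed bounded size, for all but a small fraction of their orientations. To our knowledge, no polynomial time procedure was previously known to attain the Bayes risk with leading constant one in arbitrary multi-factor designs. We also determine, up to logarithmic factors, how large the adjustment must be.

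Section 2 defines the estimate and gives the algorithm. Sections 3 and 4 treat normal effects and effects of fixed size. Section 5 compares the estimate with the group LASSO and the garrote. Section 6 concerns the size of the adjustment and unknown $\sigma^2$, and Section 7 is a discussion. All proofs are in the appendix.

# 2 Adjusted Likelihood

For a nonnegative vector $a=(a_1,\ldots,a_J)$, let

$$\Sigma_a=I+\sum_ja_jX_jX_j',\qquad \hat\mu_a=(I-\Sigma_a^{-1})Y.$$

Thus $\hat\mu_a$ is the ridge fit with penalty $\sum_j\|\beta_j\|^2/a_j$. It does not depend on the orthonormal contrasts chosen for the factors. Fix $B\ge1$ and $\nu\ge 0$, and consider minimizing

$$f_\nu(a)=Y'\Sigma_a^{-1}Y+\log\det\Sigma_a-\nu\sum_j\log a_j\tag{2.1}$$

over $[0,2B]^J$. When $\nu=0$ the last term is omitted, and $f_0$ is minus twice the log likelihood of the variance components, up to a constant. Adjustments of this form with a small fixed $\nu$ have been used to avoid zero variance estimates (Li and Lahiri, 2010; Chung et al., 2013). We use a much larger $\nu$, for a different purpose.

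Define

$$d_j=a_j\,\mathrm{tr}(X_j'\Sigma_a^{-1}X_j),\qquad q_j=a_j\|X_j'\Sigma_a^{-1}Y\|^2,\qquad h_j=d_j-q_j.$$

Here $d_j$ is the share of factor $j$ in the degrees of freedom of the fit, and $q_j$ is its share in the ridge penalty. Since $\Sigma_a\succeq I+a_jX_jX_j'$, we have

$$h_j\le d_j\le p_j\min(1,a_j),\qquad a_j\,\partial f_\nu/\partial a_j=h_j-\nu.\tag{2.2}$$

For $\nu>0$, call $a\in(0,2B]^J$ *nearly stationary* if for every $j$

$$h_j\le2\nu,\qquad\text{and}\qquad h_j\ge\nu/2\ \text{ whenever }a_j<B.\tag{2.3}$$

By (2.2), every Karush–Kuhn–Tucker point of (2.1) is nearly stationary. So is every local maximum of the adjusted likelihood.

**Algorithm – Adjusted Likelihood**

(1) Start from $a=(2B,\ldots,2B)$.

(2) Compute $d_j$ and $q_j$ for all $j$. If (2.3) holds, return $\hat\mu_a$.

(3) Replace every $a_j$ by
$$\min\left\{2B,\ a_j\,\frac{\nu+(\nu^2+4d_jq_j)^{1/2}}{2d_j}\right\}$$
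and return to step (2).

For $\nu=0$ and no upper bound, step (3) is the MM update of Zhou et al. (2019). Each iteration needs one matrix inversion. Throughout the paper we write

$$\ell=\log(2pB),\qquad \Delta=\nu+2\sum_j\min(2\nu,p_j)\le5J\nu.$$

**Theorem 2.1** *For $\nu>0$ the algorithm stops for every $Y$. If $\nu\ge J\ell$ and $E\|\beta_j\|^2\le Bp_j$ for all $j$, the expected number of iterations is $O\{(p/J)^2\}$, with an absolute constant.*

# 3 Random Effects

Suppose that the $\beta_j\sim N(0,\gamma_jI)$ are independent of each other and of $\epsilon$. Some $\gamma_j$ may be zero. Then $Y\sim N(0,\Sigma_\gamma)$, and the Bayes rule is $\hat\mu_\gamma=E(\mu|Y)$.

**Theorem 3.1** *Suppose that $0\le\gamma_j\le B$ for all $j$. Let $t>0$ and $\nu\ge42J\ell+14t$. With probability at least $1-3e^{-t}$, all nearly stationary points $a$ simultaneously satisfy*

$$\|\hat\mu_a-\hat\mu_\gamma\|^2\le\|\Sigma_\gamma^{1/2}(\Sigma_a^{-1}-\Sigma_\gamma^{-1})Y\|^2\le\Delta\tag{3.1}$$

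*and*

$$\sum_i\log\{1+(r_i-1)^2\}\le2\Delta,\tag{3.2}$$

*where the $r_i$ are the eigenvalues of $\Sigma_a^{-1}\Sigma_\gamma$. If $\nu\ge(42J+70)\ell$, then any measurable choice $\hat a(Y)$ of a nearly stationary point satisfies*

$$E\|\hat\mu_{\hat a}-\mu\|^2\le E\|\hat\mu_\gamma-\mu\|^2+\Delta+2.\tag{3.3}$$

With $\nu$ of order $J\ell$, the regret is $O(J^2\ell)$. The ratio of the risk to the Bayes risk therefore tends to one along any sequence of problems in which the Bayes risk grows faster than $J^2\ell$. Inequality (3.2) says that each stationary point also estimates the covariance matrix. For any fixed $\varepsilon>0$, all but $O(\Delta)$ of the $r_i$ lie within $\varepsilon$ of one. The vector $\gamma$ itself need not be identifiable.

The reason for the result is as follows. The expected derivative of $f_0$ at $a$ in the direction $\gamma-a$ is $-\sum_i(r_i-1)^2$. The population likelihood thus has no false stationary point. In a single sample this can fail, because $J$ free variances can be arranged so that $Y$ is unusually small in a few directions with very large $r_i$. We show that this effect costs at most a multiple of $(J\ell+t)\max(1,\max_j\gamma_j/a_j)$, uniformly in $a$. The adjustment contributes $\nu\sum_j(\gamma_j/a_j-1)$ with the opposite sign, and so absorbs it.

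# 4 Effects of Fixed Size

Yuan and Lin require that an analysis not depend on the contrasts used to represent a factor. The corresponding model for the effects fixes their sizes and leaves their orientations random:

$$\beta_j=b_j\omega_j,\qquad 0\le b_j\le(Bp_j)^{1/2}.\tag{4.1}$$

Here the $b_j$ are arbitrary unknown constants. The $\omega_j$ are uniform on the unit spheres of $R^{p_j}$, independently of each other and of $\epsilon$.

**Theorem 4.1** *Assume (4.1), and let $\hat a(Y)$ be a measurable choice of a nearly stationary point. Let $\mathcal D$ be a finite nonempty family of estimates, which may depend on $X$ and on the $b_j$. If $t>0$ and $\nu\ge160(J\ell+t)$, then with probability at least $1-e^{-t}$*

$$\|\hat\mu_{\hat a}-\mu\|^2\le\min_{\delta\in\mathcal D}\|\delta(Y)-\mu\|^2+3\Delta+8\log|\mathcal D|.\tag{4.2}$$

*Suppose that $\nu\ge160(J+5)\ell$. Consider any prior that is invariant under separate orthogonal transformations of the $\beta_j$ and has $\|\beta_j\|^2\le Bp_j$ for all $j$. Under this prior, the risk of $\hat\mu_{\hat a}$ exceeds the Bayes risk by at most $3\Delta+1$.*

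Inequality (4.2) compares realized losses. Taking $\mathcal D$ to be the $2^J$ least squares fits shows that the algorithm is within $4\Delta$ of an oracle that sees $\mu$ and picks the best subset of factors. One may also include the three methods of Yuan and Lin, each on a grid of $e^J$ tuning values, without changing the order of the remainder.

The theorem has a fixed effects reading. Fix the design, the sizes $b_j$ and the family $\mathcal D$. By Markov's inequality, for all but a fraction $e^{-t/2}$ of the orientations, (4.2) holds with probability at least $1-e^{-t/2}$ over the noise alone. We make no claim about the remaining orientations.

# 5 Similarities and Differences

Two of the methods of Yuan and Lin are closely related to (2.1). To see this, take orthonormalized factors, set $\nu=0$ and drop the upper bound on $a$.

If $X$ is orthonormal, the criterion separates over factors. Its minimizer gives the coefficients

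$$\left(1-\frac{p_j}{\|X_j'Y\|^2}\right)_+X_j'Y,$$

which are those of the group nonnegative garrote with $\lambda=\sigma^2=1$.

In a general design, replace $\log\det\Sigma_a$ by its tangent at a current value $a^0$, and put $w_j^2=\mathrm{tr}(X_j'\Sigma_{a^0}^{-1}X_j)$. Minimizing over $a$ is then equivalent to the group LASSO

$$\min_\beta\ \tfrac12\|Y-X\beta\|^2+\sum_jw_j\|\beta_j\|.$$

This connection is known; see Wipf and Nagarajan (2008) and the comparison in Aravkin et al. (2014). At $a^0=0$ the weights are $w_j^2=p_j$, which is the choice $K_j=p_jI$ of Yuan and Lin. Their group LASSO with $\lambda=\sigma$ is thus a first step toward a likelihood root. No choice of $\lambda$ can replace the later steps.

**Proposition 5.1** *For each $J\ge200$ there are designs with $J$ orthonormalized factors of common size $m$, and normal effects with $\gamma_j\le J^2$, having the following property. The Bayes risk is at most $2m$. With probability tending to one as $m\to\infty$, the group LASSO with $K_j=p_jI$ has loss at least $Jm/50$ for every $\lambda\ge0$.*

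In these designs, (3.3) bounds the risk of our estimate by $2m+O\{J^2\log(Jm)\}$. The example is in the spirit of the lower bounds of Zhang, Wainwright and Jordan (2017) for ungrouped penalties.

# 6 Tuning

The choice $\nu=160(J+5)\ell$ gives the risk bounds of Sections 3 and 4. One might hope that a constant $\nu$, or no adjustment at all, would suffice. This is not so.

**Theorem 6.1** *There is an absolute constant $C$ with the following property. Let $N$ be a large integer and $B=N^{20}$, and suppose that $\nu\ge0$ and*

$$C(\nu+1)\log N\le J\le N.$$

*Then there is a design with $J$ orthonormalized factors and $N^2\le n\le N^4$ such that the following holds for normal effects with $\gamma=(B,0,\ldots,0)$. With probability tending to one as $N\to\infty$, uniformly in $\nu$ and $J$, the function $f_\nu$ has a local minimizer $a$ on $[0,2B]^J$ with $\|\hat\mu_a-\mu\|^2\ge n^2$.*

Least squares has risk at most $n$ in every design, so these local maxima are very poor. For the ordinary likelihood, $O(\log n)$ factors are enough to produce them. When $p$ and $B$ are polynomial in $n$, Theorems 3.1 and 6.1 place the critical size of the adjustment between $J/\log n$ and $J\log n$, up to constants.

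A large $\nu$ has a price. Take $\nu\ge1$, an orthonormal $X$ with $p_j=\lfloor\nu\rfloor$, and $\gamma=0$. Then $h_j<\nu$ everywhere, so the only local minimizer is $a_j=2B$ for all $j$. Its regret is at least $\frac49J\lfloor\nu\rfloor$. Hence no choice of $\nu$ improves the remainder $J^2$ by more than logarithmic factors, as a guarantee for all local maxima and all designs.

An unknown noise variance can be treated as one more component, provided that there are enough residual degrees of freedom. We rescale so that a known lower bound on $\sigma^2$ equals one.

**Corollary 6.1** *Suppose that $\sigma^2\in[1,B]$ is unknown and that the effects are as in Theorem 3.1. Append the factor $X_0=I_n$. Compute $J$, $p$, $\ell$ and $\Delta$ for the enlarged model, with $\nu\ge42J\ell+14t$. Suppose that the original design has rank at most $n/2$ and that $n\ge16\Delta$. Then with probability at least $1-5e^{-t}$, every nearly stationary point satisfies*

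$$\|Y-(1+a_0)\Sigma_a^{-1}Y-E(\mu|Y)\|^2\le60\sigma^2\Delta.$$

# 7 Discussion

With normal or randomly oriented effects of bounded size, arbitrary imbalance and collinearity cost at most $O(J^2\ell)$ in prediction, and local optimization is enough. Since only $\|X_j\|\le1$ is used, the results apply to any Gaussian model whose covariance is a nonnegative combination of known positive semidefinite matrices plus white noise. Examples include crossed and nested mixed models and smoothing splines with several smoothing parameters. An intercept or other fixed covariates can first be projected out, as in restricted maximum likelihood.

The results have three limitations. They are informative when the factors are large compared with their number. The estimate shrinks irrelevant factors but does not set them to zero. The constants are conservative, and we have not studied the choice of $\nu$ numerically. Section 6 shows that the remainder $J^2$ is intrinsic to (2.1). We do not know whether a different polynomial time procedure has regret of order $J\ell$ in every design.

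# APPENDIX

Every $\Sigma_a$ acts as the identity on the orthogonal complement of the column space of $X$. In the first two proofs we therefore replace $R^n$ by that column space, whose dimension is at most $p$. We use the ridge identity

$$Y'\Sigma_a^{-1}Y=\min_\theta\Big\{\|Y-X\theta\|^2+\sum_j\|\theta_j\|^2/a_j\Big\},\tag{A.1}$$

whose minimizer is $\theta_j=a_jX_j'\Sigma_a^{-1}Y$. We also use the bounds of Laurent and Massart (2000):

$$P\{\chi^2_k\ge k+2(kt)^{1/2}+2t\}\le e^{-t},\qquad P\{\chi^2_k\le k-2(kt)^{1/2}\}\le e^{-t}.$$

*Proof of Theorem 2.1* Let $x_j=a_je^{s_j}$. Insert the minimizer for $a$ into (A.1) for $x$, and use the concavity of $\log\det$. This gives $f_\nu(x)\le f_\nu(a)+\sum_j\phi_j(s_j)$, where

$$\phi_j(s)=q_j(e^{-s}-1)+d_j(e^s-1)-\nu s=d_j(e^s+e^{-s}-2)+h_j(1-e^{-s})-\nu s.$$

Step (3) minimizes each convex function $\phi_j$ subject to $x_j\le2B$, and $\phi_j(0)=0$.

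Put $s_0=\min\{1/2,\nu/(8p)\}$. At $s=\pm s_0$, the term $d_j(e^s+e^{-s}-2)$ is at most $2ps_0^2\le\nu s_0/4$. There are two ways in which (2.3) can fail.

- If $h_j>2\nu$, then $\phi_j(-s_0)\le\nu s_0/4-2\nu s_0+\nu s_0<-\nu s_0/4$.
- If $h_j<\nu/2$ and $a_j<B$, then $s_0$ is feasible and $\phi_j(s_0)\le\nu s_0/4+\nu s_0/2-\nu s_0=-\nu s_0/4$.

Each execution of step (3) therefore lowers $f_\nu$ by at least $\min\{\nu/8,\nu^2/(32p)\}$.

Let $a^0$ be the starting point and $Q_0=Y'\Sigma_{a^0}^{-1}Y$. We have $f_\nu\ge-\nu J\log(2B)$ and $\log\det\Sigma_{a^0}\le p\log(1+2JB)\le2p\ell$. Hence step (3) is executed at most

$$(Q_0+2p\ell)(8/\nu+32p/\nu^2)$$

times. Taking $\theta=\beta$ in (A.1) gives $EQ_0\le3p/2$. Since $\nu\ge J\ell$ and $p\ge J$, the result follows. ∎

*Proof of Theorem 3.1* Let $z=\Sigma_\gamma^{-1/2}Y$, a standard normal vector. For $a\in(0,\infty)^J$ define

$$D_a=\Sigma_\gamma^{1/2}\Sigma_a^{-1}\Sigma_\gamma^{1/2}-I,\qquad \rho_a=\max(1,\max_j\gamma_j/a_j),$$

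$$T_a=\mathrm{tr}\,D_a-z'D_az-\tfrac12\|D_az\|^2,\qquad L_a=\log\det(I+D_a^2).$$

Since $\Sigma_\gamma\preceq\rho_a\Sigma_a$, the eigenvalues of $D_a$ lie in $(-1,\rho_a-1]$. In particular $\|D_a\|\le\rho_a$. The proof relies on the following lemma.

**Lemma A.1** *With probability at least $1-3e^{-t}$, all $a\in[1/p,2B]^J$ satisfy $T_a\le\rho_a\nu/2$ and $L_a\le\|D_az\|^2+\nu$.*

Work on the event of the lemma, and let $a$ be nearly stationary. If $a_j<B$, then $1\le\nu/2\le h_j\le a_jp_j$. Hence $a\in[1/p,2B]^J$.

Write $R=I+D_a$. Because $\Sigma_a$ is affine in $a$,

$$\begin{aligned}\sum_j\Big(\frac{\gamma_j}{a_j}-1\Big)h_j&=\mathrm{tr}\{(\Sigma_\gamma-\Sigma_a)\Sigma_a^{-1}\}-Y'\Sigma_a^{-1}(\Sigma_\gamma-\Sigma_a)\Sigma_a^{-1}Y\\&=\mathrm{tr}\,D_a-z'(R^2-R)z\\&=T_a-\tfrac12\|D_az\|^2.\end{aligned}\tag{A.2}$$

If $\gamma_j>a_j$, then $a_j<B$ and $h_j\ge\nu/2$. These indices together contribute at least $(\rho_a-1)\nu/2$ to the left side. Each other index contributes at least $-\min(2\nu,p_j)$, by (2.2) and (2.3). Therefore

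$$\tfrac12\|D_az\|^2\le\frac{\rho_a\nu}{2}-\frac{(\rho_a-1)\nu}{2}+\sum_j\min(2\nu,p_j)=\frac\Delta2.$$

Now $D_az=\Sigma_\gamma^{1/2}(\Sigma_a^{-1}-\Sigma_\gamma^{-1})Y$, $\hat\mu_a-\hat\mu_\gamma=-\Sigma_\gamma^{-1/2}D_az$ and $\Sigma_\gamma\succeq I$. This proves (3.1). The second bound of the lemma gives $L_a\le\Delta+\nu\le2\Delta$, which is (3.2).

For (3.3), take $t=5\ell$. The excess risk equals $E\|\hat\mu_{\hat a}-\hat\mu_\gamma\|^2$. We always have $\|\hat\mu_{\hat a}-\hat\mu_\gamma\|\le\|Y\|$, and $E\|Y\|^4\le3(\mathrm{tr}\,\Sigma_\gamma)^2\le3(2pB)^2$. By the Cauchy–Schwarz inequality, the exceptional event contributes at most $3(2pB)^{-3/2}\le2$. ∎

*Proof of Lemma A.1* First fix $a$. Let $\lambda_i$ be the eigenvalues of $D_a$, and put $u=1/(4\rho_a)$. Since $|2u\lambda_i|\le1/2$ and $u\le1/4$,

$$e^{2u\lambda_i}\le1+2u\lambda_i+4u^2\lambda_i^2\le1+2u\lambda_i+u\lambda_i^2.$$

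Consequently

$$Ee^{uT_a}=\prod_ie^{u\lambda_i}(1+2u\lambda_i+u\lambda_i^2)^{-1/2}\le1.$$

Also $E\exp\{(L_a-\|D_az\|^2)/2\}=1$. For $m=4J\ell+t$, Markov's inequality shows that each of the bounds

$$T_a\le4\rho_am,\qquad L_a\le\|D_az\|^2+2m\tag{A.3}$$

fails with probability at most $e^{-m}$.

Let $\eta=1/(p^3B^2)$. Form a grid whose coordinates are $(1+\eta)^i/p$, for $i=0,1,\ldots$ up to the first value that is at least $2B$. Each coordinate takes at most $2+2\ell/\eta\le(2pB)^4$ values, so the grid has at most $e^{4J\ell}$ points. With probability at least $1-3e^{-t}$, (A.3) holds at all grid points and $\|z\|^2\le2p+3t$.

Given $a\in[1/p,2B]^J$, round each coordinate up to obtain a grid point $c$. Then $\rho_c\le\rho_a\le pB$ and $\Sigma_a\preceq\Sigma_c\preceq(1+\eta)\Sigma_a$. It follows that $0\preceq D_a-D_c\preceq\eta\rho_aI$. Hence

$$\mathrm{tr}(D_a-D_c)\le1,\qquad z'(D_a-D_c)z\ge0,$$

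$$\big|\|D_az\|^2-\|D_cz\|^2\big|\le2\eta\rho_a^2\|z\|^2\le4+6t.$$

Using $J\ell\ge\log2$, we obtain

$$T_a\le T_c+3+3t\le\rho_a(16J\ell+7t+3)\le\rho_a(21J\ell+7t)\le\rho_a\nu/2.$$

The ordered eigenvalues of $D_a$ exceed those of $D_c$ by nonnegative amounts whose sum is at most one. The function $\log(1+x^2)$ is 1-Lipschitz. Therefore

$$L_a\le L_c+1\le\|D_az\|^2+2m+5+6t\le\|D_az\|^2+\nu.\qquad∎$$

*Proof of Theorem 4.1* Let $P$ denote the law under (4.1), and keep the notation $\mu=\sum_jb_jX_j\omega_j$. Let $Q$ denote the normal model with $\gamma_j=b_j^2/p_j\le B$. Under $Q$ the effects can be written as $\tilde b_j\omega_j$, where the $\tilde b_j\sim\gamma_j^{1/2}\chi_{p_j}$ are independent of each other and of the $\omega_j$. The mean of $Y$ is then $\tilde\mu=\sum_j\tilde b_jX_j\omega_j$.

Let $G$ be the event that $|\tilde b_j-b_j|\le1/J$ for all $j$. On $G$ we have $\|\tilde\mu-\mu\|\le1$. By Stirling's formula, the $\chi_k$ density at $k^{1/2}$ is at least $e^{-1/6}\pi^{-1/2}$. Its logarithmic derivative is at least $-2$ on $[k^{1/2},k^{1/2}+1]$, so the density exceeds $1/16$ on this interval. Thus

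$$Q(G)\ge(16JB^{1/2})^{-J}\ge e^{-4J\ell}.$$

Let $F$ be the event that (4.2) fails, viewed as a set of pairs $(\omega,Y)$. The likelihood ratio of $N(\mu,I)$ to $N(\tilde\mu,I)$ has second moment $\exp\|\mu-\tilde\mu\|^2$. On $G$, the Cauchy–Schwarz inequality therefore gives $P(F|\omega)^2\le e\,Q(F|\omega,\tilde b)$. Averaging over $\omega$ and over $\tilde b\in G$,

$$P(F)^2\le e^{1+4J\ell}\,Q(F\cap G).\tag{A.4}$$

Put $t'=4J\ell+2t+3$ and $u=t'+\log|\mathcal D|$. The assumption on $\nu$ implies $\nu\ge42J\ell+14t'$ and $\nu\ge8t'+4$.

Under $Q$, the vector $W=\tilde\mu-\hat\mu_\gamma$ is independent of $Y$ and is distributed as $N(0,I-\Sigma_\gamma^{-1})$. Consider the vectors $v_\delta=\delta(Y)-\hat\mu_\gamma$, $\delta\in\mathcal D$, and $\hat v=\hat\mu_{\hat a}-\hat\mu_\gamma$. By Theorem 3.1 and the normal tail bound, there is an event of $Q$-probability at least $1-7e^{-t'}$ on which $\|\hat v\|^2\le\Delta$ and $|v'W|\le(2u)^{1/2}\|v\|$ for all these vectors $v$.

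On the intersection of this event with $G$, each of them satisfies $|v'(\mu-\hat\mu_\gamma)|\le\kappa\|v\|$, where $\kappa=(2u)^{1/2}+1$. Hence

$$\|\delta(Y)-\mu\|^2-\|\hat\mu_\gamma-\mu\|^2\ge\|v_\delta\|^2-2\kappa\|v_\delta\|\ge-\kappa^2,$$

$$\|\hat\mu_{\hat a}-\mu\|^2-\|\hat\mu_\gamma-\mu\|^2\le\|\hat v\|^2+2\kappa\|\hat v\|\le2\Delta+\kappa^2.$$

Since $2\kappa^2\le8u+4\le\Delta+8\log|\mathcal D|$, inequality (4.2) holds there. Thus $Q(F\cap G)\le7e^{-t'}$, and (A.4) gives $P(F)^2\le7e^{-2-2t}\le e^{-2t}$.

For the last assertion, condition on the norms $\|\beta_j\|$. An invariant prior then reduces to (4.1). Apply (4.2) with $t=5\ell$, and let $\mathcal D$ consist of the Bayes rule alone. We have $\|\hat\mu_{\hat a}-\mu\|\le\|\mu\|+\|\epsilon_X\|$, where $\epsilon_X$ is the projection of $\epsilon$ on the column space of $X$. Also $\|\mu\|^2\le p^2B$. So

$$E\|\hat\mu_{\hat a}-\mu\|^4\le8(p^4B^2+3p^2)\le2(2pB)^4.$$

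The event $F$ therefore contributes at most $\{2(2pB)^4e^{-5\ell}\}^{1/2}\le1$ to the risk. ∎

*Proof of Proposition 5.1* Let $e_1,\ldots,e_J$ be the standard basis of $R^J$. Put $s=J^{-1/2}$, $c=(1-s^2)^{1/2}$, $x_1=ce_1+se_2$, $x_2=ce_1-se_2$, and $x_j=e_j$ for $j\ge3$. Take $X_j=x_j\otimes I_m$, with $\gamma_1=\gamma_2=J^2$ and all other variances zero. Least squares on the first two factors has risk $2m$, which bounds the Bayes risk.

Split $Y$ into consecutive vectors $Y_1,\ldots,Y_J$ of length $m$, and split $\epsilon$ likewise. The group LASSO separates into a problem for the first two factors and one problem for each other factor. All bounds below hold simultaneously in $\lambda$, with probability tending to one.

If $\lambda\le1/2$, each factor $j\ge3$ has $\|\hat\beta_j\|=(\|\epsilon_j\|-\lambda m^{1/2})_+\ge\{1/2-o(1)\}m^{1/2}$. The loss is then at least $(J-2)m/5$.

Suppose that $\lambda>1/2$, and put $g_j=\|\hat\beta_j\|/(\lambda m^{1/2})$. The least squares coefficients of the first two factors are $Y_1/(2c)\pm Y_2/(2s)$. Their entries have variance at most $1.1J^2$. The penalty of the solution is at most that of least squares, so $g_1+g_2\le5J$.

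Let $V=(V_1',\ldots,V_J')'$ be the residual. The optimality conditions give $\hat\beta_j=g_jX_j'V$. Hence

$$V_2=(H^{-1})_{21}Y_1+(H^{-1})_{22}Y_2,$$

where $H$ is the leading $2\times2$ block of $I+g_1x_1x_1'+g_2x_2x_2'$. Moreover, $(H^{-1})_{22}\ge1/H_{22}=1/\{1+s^2(g_1+g_2)\}\ge1/6$.

The vectors $Y_1$ and $Y_2$ are independent, and the entries of $Y_2$ have variance $2J+1$. Projecting orthogonally to $Y_1$ gives $\|V_2\|\ge\{1-o(1)\}(2Jm)^{1/2}/6$. The estimation error in the second block is $\epsilon_2-V_2$. Its norm is at least $\{(2J)^{1/2}/6-1-o(1)\}m^{1/2}$, which exceeds $(Jm)^{1/2}/7$ for $J\ge200$. ∎

*Proof of Theorem 6.1* We build factors that can imitate the first factor in the one direction that $Y$ happens to take, without covering its other directions. Put $k=\lceil2\nu\rceil+2$ and $M=\lceil11\log_2N\rceil$. The symbol $\tilde O$ hides powers of $\log N$.

*The design.* Take $k$ mutually orthogonal blocks, each a copy of $(R^2)^{M+1}$ with positions $0,\ldots,M$. Let $O_{i,\pm}$ be the rotation of $R^2$ through the angle $\pm\pi2^{-i}$. Each block has $2M$ *link* factors, indexed by $i=1,\ldots,M$ and a sign. The link $(i,\pm)$ has two columns in the block, given by the isometry

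$$U_{i,\pm}w=2^{-1/2}(w\text{ in position }i-1,\ -O_{i,\pm}w\text{ in position }i).$$

It also has $N^2$ columns that are coordinate vectors used by no other factor. Each block has one *end* factor, consisting of the vector $(1,0)'$ in position $M$.

Add a plane with orthonormal basis $e_1,e_2$, and let $x=(1-s^2)^{1/2}e_1+se_2$ with $s=N^{-11/2}$. Factor 1 consists of $x$ and of the two coordinate vectors in position 0 of every block. Factor 2 consists of $e_1$.

This uses $k(2M+1)+2$ factors, which is at most $J$ if $C$ is large. Complete the design with single columns orthogonal to everything else. Since $k\le N$, we have $N^2\le n=\tilde O(N^3)$. Every $\Sigma_a$ is block diagonal with respect to the pieces just described.

Let $\xi_1,\ldots,\xi_k\in R^2$ be the effects of factor 1 in the blocks, and let $\xi_0$ be its coefficient on $x$. With probability tending to one:

- $N^9\le\|\xi_r\|\le N^{10}\log N$ for $r=0,\ldots,k$;
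- the noise in each block and in the plane has norm at most $\log N$;
- the noise on each set of private coordinates has squared norm at most $2N^2$.

We work on this event.

*Choice of links.* The sums $\sum_i\pm\pi2^{-i}$ approximate every angle to within $\pi2^{-M}$. In block $r$, choose signs so that the resulting rotations $O_1,\ldots,O_M$ together bring $\xi_r$ within this angle of $(1,0)'$. Call the corresponding links and the end factor *chosen*. Let $U$ be the matrix of their $2M+1$ columns in the block.

Put $w_1=\xi_r$ and $w_{i+1}=O_iw_i$. Let $\theta_i=2^{1/2}w_i$ for $i\le M$, and let $\theta_{M+1}$ be the first coordinate of $w_{M+1}$. The sum $U\theta$ telescopes, so the part $y$ of $Y$ in this block satisfies

$$y=U\theta+\zeta,\qquad\|\zeta\|=\tilde O(1),\qquad N^9/2\le\|\theta_i\|=\tilde O(N^{10}).$$

Solving for the coefficients position by position shows that the smallest singular value of $U$ is at least $1/\{2(M+1)\}$. The unit vector $v$ in the block orthogonal to $U$ satisfies $v_{i-1}=O_i'v_i$. Thus $\|v_0\|^2=1/(M+1)$.

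Minimize $f_\nu$ over $[0,2B]^J$ subject to the extra constraints

$$a_1\le N,\qquad a_j\le9\ \text{ for unchosen links},\qquad a_j\ge N^{15}\ \text{ for chosen factors and for }j=2.\tag{A.5}$$

A minimizer exists, since $f_\nu$ is lower semicontinuous and the feasible set is compact. We show that none of the constraints (A.5) is active at it.

*Bounds in a block.* At any feasible $a$, the block of $\Sigma_a$ is $UAU'+\Lambda$. Here $A\succeq N^{15}I$ is diagonal, and

$$I\preceq\Lambda\preceq(1+9M+a_1)I,\qquad 1+\frac{a_1}{M+1}\le v'\Lambda v\le1+9M+\frac{a_1}{M+1}.$$

Let $\alpha=(UAU'+\Lambda)^{-1}y$. By (A.1),

$$N^{15}\|U'\alpha\|^2\le y'\alpha\le\theta'A^{-1}\theta+\|\zeta\|^2=\tilde O(N^5).$$

Hence $\alpha=\kappa v+\alpha_\perp$ with $\|\alpha_\perp\|=\tilde O(N^{-5})$. From $v'\zeta=v'y=v'\Lambda\alpha$ we get $\kappa\,v'\Lambda v=\tilde O(1)$. Using also $U(AU'\alpha-\theta)=\zeta-\Lambda\alpha$, we conclude that

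$$\|\alpha\|=\tilde O\{1/(1+a_1)\},\qquad\|AU'\alpha-\theta\|=\tilde O(1).\tag{A.6}$$

*Bounds in the plane.* Let $\tilde y$ and $\tilde\alpha$ be the parts of $Y$ and $\Sigma_a^{-1}Y$ in the plane. By (A.1),

$$a_2\tilde\alpha_1^2+\tilde\alpha_2^2\le\tilde y'\tilde\alpha\le\tilde y_1^2/a_2+\tilde y_2^2=\tilde O(N^9).$$

Thus $\tilde\alpha_1=\tilde O(N^{-3})$ and $\tilde\alpha_2=\tilde O(N^{9/2})$. The first coordinate of the equation $\Sigma_a\tilde\alpha=\tilde y$ then gives the second of the bounds

$$x'\tilde\alpha=\tilde O(N^{-1}),\qquad a_2\tilde\alpha_1=\tilde y_1+\tilde O(1).\tag{A.7}$$

*The constraints are inactive.* By (2.2), it suffices to show that $h_j<\nu$ at each lower bound in (A.5) and that $h_j>\nu$ at each upper bound.

(i) Let $a_j=N^{15}$ for a chosen factor or for $j=2$. By (A.6) and (A.7), $\|a_jX_j'\Sigma_a^{-1}Y\|\ge N^9/3$. So $q_j\ge N^3/9>N^2+2\ge d_j$, and $h_j<0$.

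(ii) Let $a_j=9$ for an unchosen link. Its private coordinates give $d_j\ge0.9N^2$. They contribute at most $0.18N^2$ to $q_j$, and by (A.6) its block contributes $\tilde O(1)$. So $h_j\ge N^2/2>\nu$.

(iii) Let $a_1=N$. In each block, let $u$ be the unit vector in position 0 along $v_0$. By the Cauchy–Schwarz inequality, the block contributes to $d_1$ at least

$$Nu'\Sigma_a^{-1}u\ge\frac{N(u'v)^2}{v'\Lambda v}\ge\frac{N/(M+1)}{1+9M+N/(M+1)}=1-o(1).$$

By (A.6) and (A.7), $q_1=(k+1)\tilde O(N^{-1})$. So $h_1\ge k\{1-o(1)\}>\nu$.

The minimizer is therefore a local minimizer of $f_\nu$ on $[0,2B]^J$. The $e_2$ coordinate of its fit is $a_1s\,x'\tilde\alpha=o(1)$. The $e_2$ coordinate of $\mu$ is $s\xi_0$, of absolute value at least $N^{7/2}$. The loss is thus at least $N^7/2$, which exceeds $n^2$ for large $N$. ∎

*Proof of Corollary 6.1* Apply Theorem 3.1 to the enlarged model with $\gamma_0=\sigma^2-1$, and work on the event where $\|D_az\|^2\le\Delta$.

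Let $z_0$ be the projection of $z$ on the orthogonal complement of the original design. This space has dimension at least $n/2$. Since $n\ge16\Delta\ge224t$, the chi-squared bounds give $\|z_0\|^2\ge n/4$ and $\|z\|^2\le2n$, except with probability $2e^{-t}$.

On this complement $D_a=(\kappa-1)I$, where $\kappa=\sigma^2/(1+a_0)$. Hence $|\kappa-1|\le\Delta^{1/2}/\|z_0\|\le1/2$. Since $E(\mu|Y)=Y-\sigma^2\Sigma_\gamma^{-1}Y$, the vector to be bounded equals

$$(\sigma^2/\kappa)\,\Sigma_\gamma^{-1/2}\{(\kappa-1)z-D_az\}.$$

As $\Sigma_\gamma\succeq\sigma^2I$, its norm is at most $2\sigma(8^{1/2}+1)\Delta^{1/2}$. The square of this bound is less than $60\sigma^2\Delta$. ∎
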